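# Robust Minimum Variance Beamforming under Low-Rank Updates at the Arithmetic Cost of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz and Boyd compute the robust minimum variance beamformer in $O(n^3)$ operations. We consider a sequence of such problems in which the covariance and the shape matrix of the ellipsoid change by rescaling and by terms of bounded rank, while their sum stays positive definite. If $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, $\omega>2$, then $n$ consecutive beamformers can be computed to accuracy $\epsilon$ in $\tilde O(n^\omega)+O(n^2\log\log(1/\epsilon))$ operations *in total*. If each is required before the next update arrives, fast matrix multiplication gives $O(n^2+n\log\log(1/\epsilon))$ operations per beamformer after preprocessing. We also treat all intermediate delays. The algorithm is deterministic, the gain constraint holds exactly, and no bound depends on conditioning. All counts are in exact real arithmetic.

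## 1 INTRODUCTION

Suppose the response of a sensor array to a desired signal is known only to lie in an ellipsoid $\{Au+c\mid\|u\|\le1\}\subset\mathbf R^n$. Real and imaginary parts are stacked, so $n$ is twice the number of sensors. Let $R$ be the real form of the sample covariance, and let $P=AA^T$. The robust minimum variance beamformer (RMVB) has the least output power among the weight vectors whose gain has real part at least one throughout the ellipsoid. Lorenz and Boyd [11] showed that it solves

$$\begin{array}{ll}\text{minimize}&x^TRx\\ \text{subject to}&(x^TPx)^{1/2}\le c^Tx-1.\end{array}\tag{1}$$

For $R,P\succ0$, they reduced (1) to an eigenvalue decomposition and a scalar secular equation, at a cost of about $12n^3$ operations. This is the same order as Capon's non-robust beamformer, which is the case $P=0$.

In adaptive operation the comparison is less favorable. Each snapshot changes $R$ by a term of low rank, and recursive least squares then updates Capon's weights in $O(n^2)$ operations. We will recover this cost for the RMVB, and go well below it when a delay is allowed.

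### 1.1 Previous work

Closely related beamformers were introduced by Vorobyov, Gershman and Luo [18] and by Li, Stoica and Wang [10]. The most recent direct method we know is that of Zhao, Zhou, Pu and Palomar [20]. It allows either $R$ or $P$ to be singular, and it also costs $O(n^3)$. Recursive schemes for this and related designs cost $O(n^2)$ per snapshot [6], [17]. To our knowledge, they do not guarantee a prescribed accuracy at every snapshot.

Some general tools also apply. A symmetric matrix can be approximately diagonalized in nearly matrix multiplication time [16]. For fixed $P\succ0$, the technique of Gu and Eisenstat [8] updates the eigenvectors in $n^2$ operations, times logarithmic factors that depend on the accuracy. Frandsen and Sankowski [7] maintain the characteristic polynomial of a generic matrix in $\tilde O(n^2)$ operations per rank-one update. Changes of single entries are treated in [3].

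When updates are known in advance, linear systems in a changing matrix can be solved in about $n^{\omega-1}$ operations per update [2], [4]. We borrow from this literature the periodic rebuilding of a factorization and the recursive halving of time. The RMVB, however, needs the inverse of $P+\mu R$ at an unknown $\mu$ that changes with each snapshot. One could interpolate from fixed values of $\mu$, but their number would grow with the condition number and the accuracy.

We instead keep $\mu$ as an indeterminate and use polynomial kernel bases [21], much as Labahn, Neiger and Zhou [9] do for determinants. For the scalar equation we follow Ye [19] in combining geometric bisection with Newton's method. The additional step is to confine the search to an interval whose endpoint ratio is bounded independently of the data.

### 1.2 The tracking problem

We assume that the data of (1) evolve according to

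$$R_t=\alpha_tR_{t-1}+Y_tD_tY_t^T,\qquad P_t=\beta_tP_{t-1}+Y_tE_tY_t^T.\tag{2}$$

Here $\alpha_t,\beta_t>0$, $Y_t\in\mathbf R^{n\times q}$ with $q$ fixed, and $D_t,E_t$ are symmetric. These quantities and an arbitrary center $c_t$ form the input at step $t$. We require

$$R_t\succeq0,\qquad P_t\succeq0,\qquad R_t+P_t\succ0\qquad(t\ge0).\tag{3}$$

The sliding window of [11] has $q=4$, and exponential forgetting has $q=2$. The ellipsoid may move, dilate, and change shape by terms of bounded rank.

Let $p^\star$ be the infimum in (1), and let $0<\epsilon\le1/4$. To *solve (1) to accuracy $\epsilon$* means to report infeasibility correctly, or to return a feasible $x$ with $x^TRx\le(1+\epsilon)p^\star$. If $p^\star=0$, which requires $R$ to be singular, we ask instead for $x^TRx\le\epsilon$.

The steps arrive in *blocks* of length $d$, where $1\le d\le n$. All problems of a block must be solved before the next block is seen.

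An *operation* is an exact real addition, subtraction, multiplication, division, square root or comparison. Let $\omega\in(2,3]$ be any number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, and let $\omega_0$ be the infimum of these numbers. Let $M(n,d)=O(n^2d^{\omega-2})$ be the cost of multiplying an $n\times n$ matrix by an $n\times d$ matrix. The symbol $\tilde O$ hides only powers of $\log n$.

### 1.3 Main results

**Theorem 1** *Assume (2) and (3). There is a deterministic algorithm that, after $\tilde O(n^\omega)$ operations on $R_0$ and $P_0$, solves all problems of each block to accuracy $\epsilon$ in*

$$O(M(n,d))+\tilde O\big(n^{\omega-1+1/\omega}d^{\,1-1/\omega}\big)+O\big(dn\log\log(1/\epsilon)\big)\tag{4}$$

*operations. In particular, for any fixed $\tau>\omega_0$, the cost per beamformer can be made*

$$O\big(n^2d^{\,\tau-3}+n\log\log(1/\epsilon)\big).\tag{5}$$

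*These bounds hold for every block, with constants independent of the numerical data.*

We may take $\tau=2.372$ by [1], or $\tau=2.251$ by the recent bound $\omega_0\le9/4$ [13], [14]. Apart from the term in $\epsilon$, the costs per beamformer are as follows.

| Block length | $\tau=2.372$ | $\tau=2.251$ |
|---|---|---|
| $1$ | $O(n^2)$ | $O(n^2)$ |
| $d$ | $O(n^2d^{-0.628})$ | $O(n^2d^{-0.749})$ |
| $n$ | $O(n^{1.372})$ | $O(n^{1.251})$ |

For a single problem, the logarithmic factors of the preprocessing can be removed.

**Theorem 2** *If $R,P\succeq0$ and $R+P\succ0$, then (1) can be solved deterministically to accuracy $\epsilon$ in $O(n^\omega+n\log\log(1/\epsilon))$ operations.*

These are asymptotic statements, and (5) relies on fast matrix multiplication. We make no claim about rounding errors or running times at practical array sizes.

### 1.4 Outline

After a short example in §2, we reduce (1) in §3 to one rational function and one linear system. Section 4 shows how to obtain these for many snapshots together. The theorems are proved in §5. In §6 we show that a faster tracking algorithm would give faster approximate matrix products.

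## 2 A SMALL EXAMPLE

The multiplier of the previous snapshot can be arbitrarily poor. Take $P=R=I_2$ and $c=(2,2)$. The RMVB is a multiple of $(P+\mu R)^{-1}c$, where the secular equation of §3 gives $\mu=2\sqrt2-1$.

Now let a rank-one update change $R$ to $\mathrm{diag}(\eta,1)$, with $\eta>0$ small. The old multiplier gives a direction $z$ with $0<z_1\le2$ and $z_2=1/\sqrt2$. Its worst-case gain $c^Tz-\|z\|$ is at most $2+\sqrt2$, so every feasible multiple of $z$ has power above $1/25$. Yet $(1,0)$ is feasible and has power $\eta$. We therefore compute the entire secular equation at every step.

## 3 ROBUST WEIGHT SELECTION

Fix $R,P\succeq0$ with $R+P\succ0$, and put

$$Z(\mu)=P+\mu R,\qquad g(\mu)=c^TZ(\mu)^{-1}c,\qquad h(\mu)=\mu\,(g(\mu)-1).$$

For the analysis only, choose coordinates in which $P=\mathrm{diag}(p_i)$ and $R=\mathrm{diag}(r_i)$, with $p_i,r_i\ge0$ and $p_i+r_i=1$. Then $Z$ is nonsingular on $\Omega=\mathbf C\setminus(-\infty,0]$, and

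$$g(\mu)=\sum_i\frac{c_i^2}{p_i+\mu r_i},\qquad h'(\mu)=\sum_i\frac{c_i^2p_i}{(p_i+\mu r_i)^2}-1.\tag{6}$$

Our secular equation is $h'(\mu)=0$; compare [10]. Note that $h(0^+)\ge0$. Differentiating (6) term by term gives, for $\mu>0$,

$$h''(\mu)\le0,\qquad 0\le h'''(\mu)\le3|h''(\mu)|/\mu.\tag{7}$$

### 3.1 The dual function

The following form of Lagrange duality turns an approximate multiplier into an exactly feasible beamformer.

**Lemma 1** *Let $h^\star=\sup_{\mu>0}h(\mu)$. Problem (1) is feasible if and only if $h^\star>0$, and then $p^\star=1/h^\star$. If $\mu>0$ and $h(\mu)>0$, then*

$$m=g(\mu)-\sqrt{1+h'(\mu)}$$

*is positive, and $x=Z(\mu)^{-1}c/m$ is feasible with $x^TRx\le1/h(\mu)$.*

*Proof:* Let $z=Z(\mu)^{-1}c$, $s=(z^TPz)^{1/2}$ and $\rho=z^TRz$. By (6), $s^2=1+h'(\mu)$, so $m=c^Tz-s$. Since $g(\mu)=s^2+\mu\rho$,

$$2\mu m-\mu^2\rho=h(\mu)+\mu(s-1)^2\ge h(\mu).$$

If $h(\mu)>0$, it follows that $m>0$ and that $z/m$ meets the constraint with equality. Moreover, $\rho h(\mu)\le2\mu\rho m-\mu^2\rho^2\le m^2$, which is the stated bound on the power.

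Conversely, let $x$ be any feasible point. We have

$$h(\mu)=\max_y\big(2c^Ty-y^TPy/\mu-y^TRy\big)-\mu.$$

Insert $y=\theta x$, with $\theta>0$, and take the supremum over $\mu$. This gives

$$h^\star\ge2\theta\big(c^Tx-(x^TPx)^{1/2}\big)-\theta^2x^TRx\ge2\theta-\theta^2x^TRx.$$

Maximizing over $\theta$ yields $h^\star\ge1/(x^TRx)$, with $1/0=\infty$. □

For the rest of this section, we assume that we are given real polynomials $u,v$ such that

$$g=v/u,\qquad\deg u,\ \deg v=O(n),\qquad u\text{ has no zero in }\Omega.\tag{8}$$

They need not be coprime. We can then evaluate $h$, $h'$ and $h''$ at any $\mu>0$ in $O(n)$ operations. The finite limit $g(\infty)$ can be read from the coefficients.

In §3.2 and §3.3 we suppose that $g(\infty)<1$. This always holds when $R\succ0$.

### 3.2 Locating the multiplier

The function $g$ is constant or strictly decreasing on $(0,\infty)$. By Lemma 1, problem (1) is feasible exactly when $g(\mu_0)=1$ for some $\mu_0>0$. In that case $h$ is positive on $(0,\mu_0)$ and negative beyond $\mu_0$.

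In the setting of [11], $-\mu_0$ is the negative generalized eigenvalue of $P-cc^T$ and $R$. We estimate it by a classical device: one Graeffe root-squaring step, followed by ratios of coefficients.

**Lemma 2** *In $\tilde O(n)$ operations, we can detect infeasibility or find $0<\mu_-<\mu_0\le\mu_+$ with $\mu_+/\mu_-=O(n)$.*

*Proof:* The nonzero polynomial $f=u-v=u(1-g)$ has only real zeros. Indeed, for nonreal $\mu$ we have $u(\mu)\ne0$, and

$$\mathbf{Im}\,g(\mu)=-(\mathbf{Im}\,\mu)\sum_i\frac{c_i^2r_i}{|p_i+\mu r_i|^2}$$

is nonzero unless $g$ is the constant $g(\infty)<1$.

Remove all factors $\mu$ from $f$ and make it monic, say of degree $k$. If $k=0$, the problem is infeasible. Otherwise, let $\theta_1\ge\dots\ge\theta_k>0$ be the squares of its zeros. Their elementary symmetric functions $e_0,\dots,e_k$ are, up to sign, the even coefficients of $f(\mu)f(-\mu)$. This product takes $\tilde O(n)$ operations.

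Each set of $j-1$ indices omits an index at most $j$, so $je_j\ge\theta_je_{j-1}$. Each set of $j$ indices has largest element at least $j$, so $e_j\le k\theta_je_{j-1}$. Therefore $\sigma_j=(e_j/e_{j-1})^{1/2}$ satisfies

$$\frac{\sigma_j}{2\sqrt k}<\sqrt{\theta_j}<2\sqrt k\,\sigma_j.\tag{9}$$

Sort the $2k$ endpoints in (9). If the problem is feasible, then $\mu_0=\sqrt{\theta_j}$ for some $j$. Hence $h$ is positive at the first endpoint and negative at the last. If the problem is infeasible, $h$ is nonpositive at the first endpoint.

In the feasible case, binary search finds consecutive endpoints with $h(\mu_-)>0\ge h(\mu_+)$ in $O(\log n)$ evaluations. Both lie between the two bounds in (9) for this $j$, so $\mu_+/\mu_-\le4k$. □

### 3.3 Solving the secular equation

The maximizer of $h$ may be far below $\mu_0$, or may not exist. Concavity lets us disregard very small multipliers.

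**Lemma 3** *Let $\delta=\epsilon/2$. Given $\mu_-$ and $\mu_+$, we can find $\mu>0$ with $h(\mu)\ge(1-\delta)h^\star$ in $O(n\log\log(n/\epsilon))$ operations.*

*Proof:* Put $\hat\mu=\delta\mu_-$. For $0<\mu<\hat\mu$, concavity and $h(\mu_0)=0$ give

$$h(\hat\mu)\ge\frac{\mu_0-\hat\mu}{\mu_0-\mu}\,h(\mu)\ge(1-\delta)h(\mu).$$

If $h'(\hat\mu)\le0$, then also $h(\hat\mu)\ge h(\mu)$ for all $\mu\ge\hat\mu$, and we return $\hat\mu$.

Otherwise $h'(\hat\mu)>0>h'(\mu_+)$. By (6), $h''$ is then negative everywhere, and $h$ has a unique maximizer $\mu^\star\in(\hat\mu,\mu_+)$. Testing the sign of $h'$ at the geometric mean of the endpoints halves the logarithm of their ratio. The initial ratio is $O(n/\epsilon)$. Thus $O(\log\log(n/\epsilon))$ tests give $\nu_0$ with $\nu_0\le\mu^\star\le4\nu_0/3$.

Now iterate $\nu_{i+1}=\nu_i-h'(\nu_i)/h''(\nu_i)$. If $\nu_0\le\nu_i\le\mu^\star$, then $\nu_{i+1}\ge\nu_i$. By Taylor's formula, for some $\nu\in[\nu_i,\mu^\star]$,

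$$0\le\mu^\star-\nu_{i+1}=\frac{h'''(\nu)}{2|h''(\nu_i)|}(\mu^\star-\nu_i)^2\le\frac{3}{2\nu_0}(\mu^\star-\nu_i)^2.$$

Here we used (7), which also shows that $|h''|$ is nonincreasing. By induction,

$$\frac{3(\mu^\star-\nu_i)}{2\nu_0}\le2^{-2^i}.$$

After $O(\log\log(1/\epsilon))$ steps, $\nu_i\ge(1-\delta)\mu^\star$. Concavity and $h(0^+)\ge0$ then give $h(\nu_i)\ge(\nu_i/\mu^\star)h^\star\ge(1-\delta)h^\star$. □

### 3.4 Singular covariances

Two further cases can arise when $R$ is singular.

If $g(\infty)>1$, then $h(\mu)\ge\mu(g(\infty)-1)$, so $p^\star=0$. The choice $\mu=1/(\epsilon(g(\infty)-1))$ gives power at most $\epsilon$ by Lemma 1.

If $g(\infty)=1$, then

$$h(\mu)=\sum_{r_i>0}\frac{c_i^2}{r_i}\cdot\frac{\mu}{\mu+p_i/r_i}.$$

The problem is infeasible exactly when $h(1)=0$. Otherwise, each nonzero term gives a pole $-p_i/r_i$ of $g$, because the residues are positive and cannot cancel. These poles are zeros of $u$.

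All zeros of $u$ are real and nonpositive. The sum $\sigma$ of their absolute values is therefore the ratio of the second coefficient of $u$ to the leading one. Taking $\mu=(1+\sigma)/\delta$ gives $h(\mu)\ge(1-\delta)h^\star$, term by term.

Since $1/(1-\delta)\le1+\epsilon$, we have proved the following.

**Proposition 1** *Given (8), in $\tilde O(n)+O(n\log\log(1/\epsilon))$ operations we can detect infeasibility, or find $\mu,m>0$ such that $Z(\mu)^{-1}c/m$ solves (1) to accuracy $\epsilon$.*

## 4 A CALCULUS OF MATRIX FRACTIONS

### 4.1 Preliminaries

We use two known results. For $s\in\mathbf N^l$, the *$s$-degree* of a polynomial vector $(f_1,\dots,f_l)$ is $\max_j(\deg f_j+s_j)$. Write $|s|=\sum_js_j$.

**Fact A** ([21, Theorems 3.4, 3.7 and 4.1]; see also [9, Theorems 2.1 and 2.5].) *Let $F$ be a $k\times l$ polynomial matrix, with $k\le l=O(k)$, whose column degrees are bounded by $s$. A basis $N$ of the polynomial module $\ker F$, whose columns have $s$-degrees summing to at most $|s|$, can be computed deterministically in $\tilde O(k^{\omega-1}(|s|+k))$ operations. For any other $k\times l$ matrix $F_1$ with column degrees bounded by $s$, the product $F_1N$ can be computed within the same bound.*

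In all our applications, $|s|+k=O(n)$.

**Fact B** (Schönhage [15]; see [16] for the cost of forming $Q$.) *A real symmetric $n\times n$ matrix can be written deterministically as $QTQ^T$, with $Q$ orthogonal and $T$ tridiagonal, in $\tilde O(n^\omega)$ operations.*

Call a real square polynomial matrix *admissible* if it has degree at most one and is nonsingular throughout $\Omega$. Let $Z$ be admissible, and let $Y$ be a constant matrix with $k$ columns. A *fraction* for $(Z,Y)$ is a triple $(X,U,V)$ of real polynomial matrices, with $U$ and $V$ of order $k$, such that

$$ZX=YU,\qquad V=Y^TX,\qquad U\text{ is nonsingular throughout }\Omega.\tag{10}$$

Thus $Z^{-1}Y=XU^{-1}$ and $Y^TZ^{-1}Y=VU^{-1}$, as in the matrix fraction descriptions of linear system theory.

The *size* of the fraction is the sum of the column degrees of $\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$. To compute a fraction means to compute $U$ and $V$. The matrix $X$ is kept in factored form.

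### 4.2 Updating a fraction

A single operation both changes the matrix $Z$ and discards columns of $Y$ that are no longer needed.

**Lemma 4** *Suppose we have a fraction $(X,U,V)$ of size $\xi$ for $(Z,Y)$, where $Y$ has $k$ columns. Let $S\in\mathbf R^{k\times k'}$ with $k'=O(k)$. Let $\Delta$ be a $k\times k$ polynomial matrix of degree at most one such that $Z'=Z+Y\Delta Y^T$ is admissible.*

*In $\tilde O(k^{\omega-1}(\xi+k))$ operations, we can find $K,U',V'$ such that $(XK,U',V')$ is a fraction for $(Z',YS)$ of size at most $\xi+k$. Given any $O(k)$ pairs $(\mu_i,\zeta_i)\in\mathbf R\times\mathbf R^{k'}$, we can then compute all the vectors $K(\mu_i)\zeta_i$ within the same bound.*

*Proof:* On $\Omega$,

$$\det Z'=\det Z\,\det(I+\Delta VU^{-1}).$$

Hence $U+\Delta V$ is nonsingular on $\Omega$, and the kernel of

$$F=[\,U+\Delta V\quad{-S}\,]$$

has rank $k'$. For $j\le k$, let $s_j$ be one more than the degree of column $j$ of $\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$. For $j>k$, let $s_j=0$. Then $|s|=\xi+k$. Take the basis $N=\left[\begin{smallmatrix}K\\U'\end{smallmatrix}\right]$ from Fact A, and set $V'=S^TVK$. We obtain

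$$Z'XK=Y(U+\Delta V)K=YSU',\qquad V'=(YS)^TXK.$$

It remains to check that $U'$ is nonsingular on $\Omega$. The module $\mathbf R[\mu]^{k+k'}/\ker F$ is torsion-free, hence free. So $\ker F$ is a direct summand, and $N$ has a polynomial left inverse. Suppose $\mu\in\Omega$ and $U'(\mu)\zeta=0$. The identity $(U+\Delta V)K=SU'$ gives $K(\mu)\zeta=0$. Thus $N(\mu)\zeta=0$, and $\zeta=0$.

The degree of each column of $K$, $U'$ and $V'$ is at most the $s$-degree of the corresponding column of $N$. This gives the bound on the size.

Fact A covers the cost of $N$ and of $VK=[\,V\ \ 0\,]N$. The products with $\Delta$ and $S^T$ multiply constant matrices of order $O(k)$ by $O(\xi+k)$ coefficient vectors. They cost $O(k^{\omega-1}(\xi+k))$.

Finally, write column $j$ of $K$ as $\sum_lK_{jl}\mu^l$. There are $O(\xi+k)$ coefficient vectors $K_{jl}$, and

$$K(\mu_i)\zeta_i=\sum_{j,l}K_{jl}\,\mu_i^l(\zeta_i)_j.$$

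All these sums together form one product of a $k\times O(\xi+k)$ matrix with an $O(\xi+k)\times O(k)$ matrix. Forming the second factor and multiplying costs $O(k^{\omega-1}(\xi+k))$. □

*Remark:* The last step lets every snapshot have its own multiplier at no extra cost. No genericity is needed, so repeated eigenvalues and dependent snapshots are allowed.

### 4.3 Tridiagonal matrices

We build a first fraction by splitting a tridiagonal matrix, in the manner of Cuppen [5].

**Lemma 5** *Let $C(\mu)=I-T+\mu T$, where $T$ is symmetric tridiagonal of order $n$ and $0\preceq T\preceq I$. Let $Y\in\mathbf R^{n\times k}$, with $1\le k=O(n)$. A fraction $(X,U,V)$ of size $O(n)$ for $(C,Y)$ can be computed in $\tilde O(nk^{\omega-1})$ operations. Any $O(k)$ vectors $X(\mu_i)\zeta_i$ can then be computed within the same bound.*

*Proof:* Halve the index set $\{1,\dots,n\}$ recursively, stopping at intervals of length at most $k$. Every leaf has length $\Theta(k)$.

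For an interval $J$, the principal submatrix $C_J$ has the same form as $C$, so it is admissible. Let $Y_J$ consist of the rows of $Y$ indexed by $J$, with two columns appended: the first and last unit vectors of $\mathbf R^J$. We construct a fraction for each $(C_J,Y_J)$.

At a leaf, $(I,C_J,I)$ is a fraction for $(C_J,I)$. Lemma 4, with $\Delta=0$ and $S=Y_J$, gives the required fraction, of size at most $2|J|$.

If $J$ has children $J_1$ and $J_2$, the direct sum of their fractions is a fraction for

$$(C_{J_1}\oplus C_{J_2},\ Y_{J_1}\oplus Y_{J_2}).$$

The matrix $C_J$ differs from this direct sum only in the two entries joining the last index of $J_1$ to the first index of $J_2$. Both unit vectors are among our columns, so a suitable $\Delta$ supplies these entries. Choose $S$ to add the two parts of each column of $Y$ and to retain the two outer unit vectors. Lemma 4 gives a fraction for $(C_J,Y_J)$.

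Each merge adds at most $2k+4$ to the sum of the two sizes. There are $O(|J|/k)$ merges within $J$, so the size at $J$ is $O(|J|)$. The cost at $J$ is therefore $\tilde O(|J|k^{\omega-1})$. Summing over the $O(\log n)$ levels gives the stated bound. One more use of Lemma 4 removes the two extra columns at the root.

We have $X_J=(X_{J_1}\oplus X_{J_2})K_J$ at internal nodes and $X_J=K_J$ at leaves. To evaluate $X(\mu_i)\zeta_i$, apply the last part of Lemma 4 at each node, from the root downward. □

### 4.4 A block of snapshots

We next halve time instead of the index set.

**Lemma 6** *Let $Z_a,\dots,Z_{a+d}$ be admissible, with $d\le n$ and $Z_t=Z_{t-1}+Y_t\Delta_tY_t^T$. Here $Y_t$ has $q$ columns and $\deg\Delta_t\le1$. Suppose we have a fraction $(X,U,V)$ of size $O(n)$ for*

$$\big(Z_a,\ [\,Y_{a+1}\ c_{a+1}\ \cdots\ Y_{a+d}\ c_{a+d}\,]\big).$$

*In $\tilde O(nd^{\omega-1})$ operations, we can find representations (8) of all the functions $c_t^TZ_t^{-1}c_t$, $a<t\le a+d$. Given any $\mu_t>0$, we can then find, within the same bound, vectors $\zeta_t$ with*

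$$Z_t(\mu_t)^{-1}c_t=X(\mu_t)\zeta_t.$$

*Proof:* Halve the block recursively. At a time interval $J$, we keep a fraction for the matrix in force just before $J$ and the columns $Y_t,c_t$ with $t\in J$.

For the earlier half, apply Lemma 4 with $\Delta=0$ and with $S$ selecting that half's columns. For the later half, let $\Delta$ carry all updates of the earlier half, and let $S$ select the later columns.

At a leaf $\{t\}$, apply the lemma once more, to include update $t$ and retain only $c_t$. This gives a fraction $(X_t,u_t,v_t)$ for $(Z_t,c_t)$.

A step down from $J$ adds at most $(q+1)|J|$ to the size. Along any path these additions sum to $O(d)$, so all sizes are $O(n)$. By (10), the polynomials $u_t,v_t$ satisfy (8). Since $\omega>2$, the total cost is

$$\sum_{j=0}^{\lceil\log_2d\rceil}2^j\,\tilde O\big(n(d/2^j)^{\omega-1}\big)=\tilde O(nd^{\omega-1}).$$

We have $Z_t(\mu_t)^{-1}c_t=X_t(\mu_t)/u_t(\mu_t)$, where $X_t$ is $X$ times the factors $K$ along the path to $t$. Start at each leaf with $1/u_t(\mu_t)$ and apply these factors upward, evaluated at $\mu_t$. A factor created at $J$ acts on at most $|J|$ vectors. The last part of Lemma 4 therefore gives the same total cost. □

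## 5 THE ALGORITHM AND ITS COMPUTATIONAL COMPLEXITY

### 5.1 Tracking

*Proof of Theorem 1:* By Proposition 1, each step requires a representation (8), followed by one vector $Z_t(\mu_t)^{-1}c_t$.

*Scaling.* Put $\bar\alpha_t=\alpha_1\cdots\alpha_t$ and $\bar\beta_t=\beta_1\cdots\beta_t$, and let

$$\hat Z_t(\mu)=P_t/\bar\beta_t+\mu R_t/\bar\alpha_t.$$

Then $Z_t(\mu)=\bar\beta_t\hat Z_t(\mu\bar\alpha_t/\bar\beta_t)$, so both tasks transfer from $\hat Z_t$ to $Z_t$ in $O(n)$ operations. The rescaled matrices satisfy (3), and they satisfy (2) with unit scale factors. We may therefore assume that

$$Z_t=Z_{t-1}+Y_t(E_t+\mu D_t)Y_t^T.$$

*Coordinates.* Given $R$ and $P$, compute a Cholesky factorization $R+P=GG^T$ and the inverse of $G$. Block recursion does this in $O(n^\omega)$ operations. Use Fact B to write $G^{-1}RG^{-T}=QTQ^T$. Then $W=G^{-T}Q$ satisfies

$$W^T(P+\mu R)W=I-T+\mu T,\qquad0\preceq T\preceq I.\tag{11}$$

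*Schedule.* Divide time into epochs of length

$$L=d\,\big\lceil(n/d)^{1-1/\omega}\big\rceil\le2n.$$

Epoch $j\ge0$ consists of the steps $jL<t\le(j+1)L$. Let $W_j$ satisfy (11) for the data at time $jL$. Blocks in epoch $j$ will use $W_i$ with $i=\max(j-2,0)$.

The matrix $W_0$ is computed in preprocessing. Each block of epochs $0,1,2$ multiplies its columns $Y_t,c_t$ by $W_0^T$. For $i\ge1$, the work is arranged as follows.

- During epoch $i$, form $R_{iL}$ and $P_{iL}$ from their values one epoch earlier, and compute $W_i$. Spread these $\tilde O(n^\omega)$ operations evenly over the $L/d$ blocks.
- During epoch $i+1$, each block multiplies by $W_i^T$ its own matrices $Y_t$ and those of the corresponding block of epoch $i$.
- During epoch $i+2$, each block multiplies its own columns $Y_t,c_t$ by $W_i^T$.

Thus a block $a<t\le a+d$ that uses $W=W_i$ has available all $W^TY_t$ with $iL<t\le a+d$, as well as its own vectors $W^Tc_t$. Collect these in a matrix $\bar Y$, padded with zero columns to width $(3q+1)L$. Let $C=W^TZ_{iL}W$.

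*Block computation.* The cost of each step is shown in parentheses.

1. Compute a fraction for $(C,\bar Y)$ by Lemma 5. $\ (\tilde O(nL^{\omega-1}))$
2. Use Lemma 4 to include the updates up to time $a$ and to retain only the current block's columns. $\ (\tilde O(nL^{\omega-1}))$
3. Apply Lemma 6 to the matrices $W^TZ_tW$ to obtain all $u_t,v_t$. The change of coordinates leaves $c_t^TZ_t^{-1}c_t$ unchanged. $\ (\tilde O(nd^{\omega-1}))$
4. For each $t$, report infeasibility or find $\mu_t,m_t$ by Proposition 1. $\ (\tilde O(dn)+O(dn\log\log(1/\epsilon)))$
5. Use the evaluation parts of Lemmas 6, 4 and 5, in that order, to obtain $\bar z_t=(W^TZ_t(\mu_t)W)^{-1}W^Tc_t$ for the feasible steps. $\ (\tilde O(nL^{\omega-1}))$
6. Return $x_t=W\bar z_t/m_t$. $\ (O(M(n,d)))$

All matrices $W^TZ_tW$ are admissible by (3), so the lemmas apply. Since $W\bar z_t=Z_t(\mu_t)^{-1}c_t$, Proposition 1 shows that the answers are correct.

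The schedule adds $O(M(n,d))+\tilde O(n^\omega d/L)$ operations per block. By our choice of $L$, both $nL^{\omega-1}$ and $n^\omega d/L$ are $O(n^{\omega-1+1/\omega}d^{1-1/\omega})$. This proves (4).

For (5), choose $\omega$ with $\omega_0<\omega<\min(\tau,5/2)$, which is possible by [1]. Then $\eta=3-\omega-1/\omega$ is positive. The first term of (4), divided by $d$, is $O(n^2d^{\tau-3})$. Up to powers of $\log n$, the second term divided by $d$ is

$$n^2d^{\tau-3}\cdot d^{-(\tau-\omega)}(d/n)^\eta\ \le\ n^2d^{\tau-3}\cdot n^{-\min(\eta,\,\tau-\omega)}.$$

The last factor absorbs the logarithms. □

### 5.2 A single beamformer

*Proof of Theorem 2:* For $\omega>2$, Neiger and Pernet [12] compute the characteristic polynomial of any $n\times n$ matrix deterministically in $O(n^\omega)$ operations. Two such computations, followed by changes of variable costing $O(n^2)$, give

$$u(\mu)=\det\big(I+(\mu-1)(P+R)^{-1}R\big),$$

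$$u_1(\mu)=\det\big(I+(\mu-1)(P+cc^T+R)^{-1}R\big).$$

Here $u(\mu)=\det Z(\mu)/\det Z(1)$ has no zero in $\Omega$. The identity $\det(Z+cc^T)=(1+g)\det Z$ shows that $v=(1+g(1))u_1-u$ satisfies (8). Proposition 1 and one linear solve complete the computation. □

## 6 A LIMIT ON FURTHER IMPROVEMENT

Tracking contains the problem of applying an arbitrary fixed matrix to incoming vectors. This is so even when the ellipsoid is a fixed point.

**Proposition 2** *Let $n=2\ell+1$ and $B\in\mathbf R^{\ell\times\ell}$, and let $b_1,b_2,\ldots\in\mathbf R^\ell$ be unit vectors. There is a sequence satisfying (2) and (3), with $q=2$, $R_0=I$, $P_t=0$ and constant $c_t$, that has the following properties.*

- *The input of each step is formed in $O(n)$ operations.*
- *The first $\ell$ steps depend only on $B$, and $b_i$ is not needed before step $\ell+i$.*
- *Any solution to accuracy $\epsilon$ at step $\ell+i$ gives $Bb_i$ with error at most $\sqrt{6\epsilon(1+\|B\|^2)}$.*

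*Proof:* Write $x=(x_0,y,z)\in\mathbf R\times\mathbf R^\ell\times\mathbf R^\ell$, and choose $c_t$ so that the constraint is $x_0\ge1$. At step $j\le\ell$, replace $z_j^2$ in the objective by $(z-By)_j^2$. At step $\ell+i$, add $(x_0+b_i^Ty)^2$ and remove the previous term of this kind, if any. Every covariance is positive definite.

At step $\ell+i$ the objective is

$$x_0^2+\|y\|^2+\|z-By\|^2+(x_0+b_i^Ty)^2.$$

Its minimum is $3/2$, attained at $x^\star=(1,-b_i/2,-Bb_i/2)$. For a solution $x$ to accuracy $\epsilon$, the optimality of $x^\star$ gives

$$(x-x^\star)^TR_t(x-x^\star)\le x^TR_tx-3/2\le3\epsilon/2.$$

Writing $e_y=y-y^\star$ and $e_z=z-z^\star$, we get $\|e_y\|^2+\|e_z-Be_y\|^2\le3\epsilon/2$. By the Cauchy–Schwarz inequality, $\|e_z\|^2\le(1+\|B\|^2)\,3\epsilon/2$. Hence $-2z$ is the required approximation. □

*Remark:* After the first $\ell$ steps, each block multiplies $B$ by $d$ new vectors, to any prescribed accuracy. This is the task measured by the first term of (4). Also, $n$ steps starting from $R_0=I$ multiply two arbitrary matrices of order $(n-1)/2$. Lowering the exponent of the total cost of $n$ beamformers, preprocessing included, would therefore give an equally fast method for approximate matrix multiplication.

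## 7 SUMMARY

In exact arithmetic, and under assumptions (2) and (3), the method rests on three points.

- The rational function $c^T(P+\mu R)^{-1}c$ determines a nearly optimal multiplier, at a cost nearly linear in $n$ and independent of conditioning.
- Matrix fractions of size $O(n)$ give these functions for a whole block, and then the weights, each at its own multiplier.
- Apart from the term in $\epsilon$, each beamformer costs $O(n^2)$ operations without delay. With delay $n$, all $n$ beamformers cost one matrix multiplication, up to logarithmic factors.
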